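# Lower Bounds on the Cost of Exact Convex Smoothing in Non-quadratic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $f$ is a convex quadratic, the forward–backward envelope turns $f+g$ into a smooth convex function with the same minimizers, at the price of one gradient and one proximal step per evaluation. We prove that no comparably cheap construction exists for general smooth convex $f$. We consider deterministic constructions that depend continuously on $f$ and commute with translations of a variable that $g$ does not involve. They may query derivatives of $f$ up to any fixed order and use $g$ without limit.

In dimension $n$, we show that for suitable $g$, evaluating a smooth convex function with the correct minimizers requires at least $n-1$ oracle calls. With fewer calls, no construction improves the worst-case accuracy of Moreau smoothing by more than a constant factor. Suppose that the construction also commutes with dilations and additive constants, and that its smoothness constant is independent of $g$. Then no terminating algorithm can evaluate it, already in the plane.

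**Keywords** Composite functions · Forward–backward envelope · Smoothing · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 49J52

## 1 Introduction

Envelope functions make methods for smooth unconstrained minimization available for nonsmooth problems. The main example is the forward–backward envelope of $F=f+g$ [12,15]. If $f$ is a convex quadratic, this envelope is convex, has a Lipschitz gradient, and has the same minimizers as $F$, whatever the convex function $g$. Aberdam and Beck [1] use these three properties to run accelerated coordinate descent on non-separable problems.

For non-quadratic $f$ the same formula need not be convex (see [17, Example 4.21]). This leaves open whether a better formula exists. One could try several proximal steps, correction terms with higher derivatives, or an auxiliary optimization problem built from a few gradients. A successful formula would extend the approach of [1] to every smooth convex loss. The usual complexity bounds do not exclude one, because composite problems can be solved at the same rate as smooth ones [4].

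We show that such a formula does not exist. Our results concern deterministic rules that assign a convex function $E_f$ to each $f$, continuously in $f$ and with no preferred origin for a variable absent from $g$ (Definitions 3.1 and 3.2).

**Main contributions** Let $n\ge2$.

- *Exact smoothing needs a linear number of calls.* There is a function $g$ for which any rule with a Lipschitz gradient and the correct minimizers needs at least $n-1$ calls per evaluation. If the Lipschitz constant is independent of $f$, then $\dim C$ calls are needed whenever $g$ is the indicator of $C\times\mathbb R$ with $C$ compact and convex (Theorem 5.1).
- *Below this threshold, Moreau smoothing is optimal up to a constant.* For some $G$-Lipschitz $g$, every $\beta$-smooth rule using at most $n-2$ calls has error at least $G^2/(32\beta)$, although the error is measured only at the optimum (Theorem 5.2). For quadratic $f$ this error can be zero.
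- *Scale-free rules cannot be evaluated at all.* Suppose that an exact $\beta$-smooth rule also commutes with dilations and additive constants. For a suitable quadratic $g$, no algorithm evaluates it in finitely many calls, even if their number may depend on $f$ (Theorem 5.3).

All three results come from one structural fact (Theorem 4.1). Regard $E_f(x)$ as a function of $f$. Convexity in $x$ forces this function to have a second derivative almost everywhere. That derivative is symmetric, while the dependence of later queries on earlier answers is strictly triangular. Together, these properties force it to vanish on all perturbations that preserve the *values* of $f$ at the query points.

**Related Work** Convexity of the forward–backward envelope for quadratic $f$ is proved in [12] and placed in a general framework in [8]. For general $f$, the Moreau envelope of $F$ is convex, smooth and exact, but evaluating it is another composite problem. Unbiased estimators of its gradient are given in [2]. The convex envelope of [16] changes variables and requires inverting $I-\mu\nabla f$. Smoothing $g$ alone [5,11] is cheap but inexact. Bok and Altschuler [6] transfer particular optimized methods to the composite setting without constructing a surrogate function.

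The closest lower bound that we know is due to Kornowski and Shamir [9]. It concerns uniform approximation of nonconvex Lipschitz functions, where the obstacle is the difficulty of finding hidden directions. Our instances are easy to minimize, and the obstacle is convexity of the output. Other impossibility theorems for splitting methods appear in [3,14]. The combination of Alexandrov's theorem with Jensen's lemma is borrowed from the theory of viscosity solutions [7].

## 2 Problem Formulation

We study

$$
\text{(P)}\qquad \min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+g(x)\},
$$

where $n=d+1\ge2$ and $x=(y,t)\in\mathbb R^d\times\mathbb R$. A constant $L>0$ is fixed throughout.

**Assumption 1**

- $g(y,t)=h(y)$, where $h:\mathbb R^d\to(-\infty,\infty]$ is proper, closed and convex.
- $f$ is convex, infinitely differentiable and $L$-smooth.
- The optimal set $X^*$ of (P) is nonempty.

For fixed $g$, let $\mathcal F$ be the class of all such $f$. The variable $t$ plays the role of an unpenalized intercept. Any construction for general composite problems must in particular handle this case.

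### 2.1 Notations

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz in the Euclidean norm. It is *locally semiconvex* if, near each point, it becomes convex after adding a quadratic. Its *$r$-jet* at a point consists of its value and its derivatives up to order $r$ there. A *Schwartz function* is an infinitely differentiable function that decays, with all its derivatives, faster than any power. We write $F^*$ for the optimal value of (P), $\delta_C$ for the indicator of $C$, and

$$
M_g^\mu(x)=\min_u\Big\{g(u)+\frac1{2\mu}\|u-x\|^2\Big\}.
$$

## 3 Convex Smoothing Rules

**Definition 3.1** A *rule* for $g$ assigns to each $f\in\mathcal F$ a function $E_f:\mathbb R^n\to\mathbb R$ such that:

- (R1) $E_f$ is convex.
- (R2) If $f_k,f\in\mathcal F$ and $f_k\to f$ with all derivatives, uniformly on compact sets, then $E_{f_k}\to E_f$ pointwise.
- (R3) If $\tilde f(y,t)=f(y,t+b)$, then $E_{\tilde f}(y,t)=E_f(y,t+b)$.

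The rule is *exact* if $\operatorname{argmin}E_f=X^*$ for all $f$. It is *$\beta$-smooth* if every $E_f$ is.

**Definition 3.2** Fix an integer $r\ge1$. A *call* at a point returns the $r$-jet of $f$ there. An *evaluation algorithm* receives $x$, makes calls, and returns $E_f(x)$ for every $f\in\mathcal F$. For fixed $x$, each query point, the decision to stop, and the output are Borel functions of the preceding answers. Computations involving only $g$ are free. A rule *uses $K$ calls* if some evaluation algorithm always stops within $K$ calls.

The Moreau envelope $M_F^\mu$ is an exact $1/\mu$-smooth rule. The function $f+M_g^\mu$ is a smooth rule that uses one call, but it is generally inexact. For $\mu<1/L$, the forward–backward envelope

$$
f(x)-\frac\mu2\|\nabla f(x)\|^2+M_g^\mu(x-\mu\nabla f(x))
$$

uses one call, has the correct minimizers, and satisfies (R2) and (R3). It is convex and $1/\mu$-smooth when $f$ is quadratic [1, Theorem 3.1].

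We examine a rule on functions that do not depend on $t$. Fix $\alpha\in(0,L/4]$ and let $q(y)=\frac\alpha2\|y\|^2$. Let $\mathcal X$ be the space of sums of an affine function and a Schwartz function on $\mathbb R^d$, and set

$$
\mathcal U=\Big\{\varphi\in\mathcal X:\ \sup_y\|\nabla^2\varphi(y)\|<\alpha/2\Big\}.
$$

For $\varphi\in\mathcal U$, the function $f_\varphi(y,t)=q(y)+\varphi(y)$ belongs to $\mathcal F$. The corresponding optimal set is a line $\{y_\varphi\}\times\mathbb R$, and we denote the optimal value by $F^*(\varphi)$. Define

$$
e(y;\varphi)=E_{f_\varphi}(y,0),\qquad \ell_a=q(\cdot-a)-q\quad(a\in\mathbb R^d).
$$

Each $\ell_a$ is affine. When $y$ is fixed we write $e(\varphi)$.

The first lemma converts convexity in $t$ into convexity in the data.

**Lemma 3.1** *Let $P:\mathbb R^n\to\mathbb R$ be convex and infinitely differentiable, with bounded Hessian. Suppose that $P+g$ has a minimizer and that $P(\cdot,\tau)=q+\varphi_\tau$ with $\varphi_\tau\in\mathcal U$ for all $\tau$. Put $P_k(y,t)=P(y,t/k)$. Then $P_k\in\mathcal F$ for large $k$, and*

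$$
\lim_{k\to\infty}E_{P_k}(y,k\tau)=e(y;\varphi_\tau).\tag{3.1}
$$

*In particular, $\tau\mapsto e(y;\varphi_\tau)$ is convex.*

*Proof* The $yy$-block of $\nabla^2P_k$ has norm at most $3L/8$, and the other blocks are uniformly $O(1/k)$. Hence $P_k\in\mathcal F$ for large $k$. By (R3), $E_{P_k}(y,k\tau)=E_{f_k}(y,0)$, where $f_k(y,t)=P(y,\tau+t/k)$. Since $f_k\to f_{\varphi_\tau}$ as in (R2), we obtain (3.1). A pointwise limit of convex functions is convex. □

The following consequences are proved in Appendix A.

**Lemma 3.2** *Fix a rule and a point $y$.*

(i) *The functions $c\mapsto e(\varphi+c)$, for $\varphi\in\mathcal U$, and $(a,c)\mapsto e(\ell_a+c)$ are convex.*

(ii) *If $\varphi,\varphi'\in\mathcal U$ and $\varphi'-\varphi$ is bounded and nonnegative, then $e(\varphi)\le e(\varphi')$.*

(iii) *Let $\varphi_0\in\mathcal X$, and let $\mathcal V\subset\mathcal X$ be a finite-dimensional subspace containing the constants. Then $e$ is locally semiconvex on $(\varphi_0+\mathcal V)\cap\mathcal U$.*

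## 4 Rules Evaluated by Finitely Many Calls

In this section we fix a rule, a point $y$, and an algorithm evaluating $E_f(y,0)$. On the input $f_\varphi$, a call at $(p,t)$ reveals exactly the $r$-jet of $\varphi$ at $p$. We therefore regard query points as elements of $\mathbb R^d$.

### 4.1 The First Derivative

**Lemma 4.1** *If $\gamma\in\mathcal X$ vanishes at all the points queried on the input $f_\varphi$, then $e(\varphi+\tau\gamma)=e(\varphi)+o(\tau)$.*

*Proof* Given $\eta>0$, choose an infinitely differentiable $\chi$ with compact support that equals one near the query points and satisfies $|\chi\gamma|\le\eta$. For small $|\tau|$, the function $\varphi_\tau=\varphi+\tau(1-\chi)\gamma$ lies in $\mathcal U$ and produces the same answers as $\varphi$. Thus $e(\varphi_\tau)=e(\varphi)$.

By Lemma 3.2(ii), $e(\varphi+\tau\gamma)$ lies between $e(\varphi_\tau-\eta|\tau|)$ and $e(\varphi_\tau+\eta|\tau|)$. Since $c\mapsto e(\varphi_\tau+c)$ is convex and nondecreasing,

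$$
|e(\varphi+\tau\gamma)-e(\varphi)|\le\eta|\tau|\,\big[e(\varphi_\tau+1)-e(\varphi_\tau)\big].
$$

By (R2), the bracket tends to $e(\varphi+1)-e(\varphi)$, which does not depend on $\eta$. □

### 4.2 The Second Derivative

We recall two classical results.

**Lemma 4.2** *Let $H$ be locally semiconvex on an open subset of a Euclidean space.*

(i) (Alexandrov; see [13, Theorem 13.51].) *At almost every $z$, the function $H$ has a second-order Taylor expansion with a symmetric bilinear form $Q$. Moreover, $DH(z')=DH(z)+Q(z'-z,\cdot)+o(\|z'-z\|)$ as $z'\to z$ through points of differentiability.*

(ii) (Jensen; see [7, Lemma A.3].) *If $H$ has a strict local maximum, then the set of points at which $H$ plus some linear function has a local maximum has positive measure.*

Fix $K\ge1$ and $\varphi_0\in\mathcal X$. Let $\mathcal V_K$ be spanned by the affine functions and the functions $\pi(\cdot)\exp(-\|\cdot\|^2)$, where $\pi$ is a polynomial of degree at most $K(r+1)$. By Hermite interpolation, a member of $\mathcal V_K$ can have arbitrary prescribed $r$-jets at any $K$ distinct points.

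Let $\Omega$ be the Borel set of those $\varphi\in(\varphi_0+\mathcal V_K)\cap\mathcal U$ on which the algorithm stops within $K$ calls. Derivatives and null sets below refer to the affine space $\varphi_0+\mathcal V_K$.

We skip repeated queries, truncate long runs, and pad short runs with dummy queries. This defines distinct points $p_1(\varphi),\dots,p_K(\varphi)$ on the whole affine space. Each $p_j$ is a Borel function of the jets at $p_1,\dots,p_{j-1}$. For $\varphi\in\Omega$, these points include all the original queries.

If $e$ is differentiable at $\varphi\in\Omega$, then Lemma 4.1 gives unique weights $w_i=w_i(\varphi)$ such that

$$
De(\varphi)[\gamma]=\sum_{i=1}^Kw_i\gamma(p_i),\qquad\gamma\in\mathcal V_K.\tag{4.1}
$$

Put $J(\varphi)=\{i:w_i\ne0\}$, and call $p_i$ *active* if $i\in J(\varphi)$. Also let

$$
N_j(\varphi)=\{\gamma\in\mathcal V_K:\ \gamma\text{ has zero }r\text{-jet at }p_1,\dots,p_{j-1}\}.
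$$

The query maps may be discontinuous. The next lemma shows that the active points can nevertheless be differentiated.

**Lemma 4.3** *Almost every $\varphi\in\Omega$ is regular in the following sense. The conclusion of Lemma 4.2(i) holds for $e$ at $\varphi$, with a form $Q$. For every $j\le K$ and $\gamma\in N_j(\varphi)$, there are $\tau_k\downarrow0$ and points of differentiability $\varphi_k\in\Omega$, with $J(\varphi_k)=J:=J(\varphi)$, such that*

$$
\frac{\varphi_k-\varphi}{\tau_k}\to\gamma,\qquad
\frac{w_i(\varphi_k)-w_i}{\tau_k}\to\dot w_i,\qquad
\frac{p_i(\varphi_k)-p_i}{\tau_k}\to\dot p_i\qquad(i\in J).
$$

*The limits satisfy $\dot p_i=0$ for $i\le j$, and*

$$
Q(\gamma,\gamma')=\sum_{i\in J}\big[\dot w_i\gamma'(p_i)+w_i\langle\dot p_i,\nabla\gamma'(p_i)\rangle\big]\qquad\text{for all }\gamma'\in\mathcal V_K.\tag{4.2}
$$

*Proof* By Lemmas 3.2(iii) and 4.2(i), the form $Q$ exists almost everywhere. The points and weights are Borel functions of $\varphi$. By Lusin's theorem, $\Omega$ is therefore covered, up to a null set, by countably many compact sets $S\subset\Omega$ on which $e$ is differentiable, $J$ is constant, and all $p_i,w_i$ are continuous. Fix one such $S$.

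Call $\varphi+N_j(\varphi)$ a *fiber of level $j$*. All its members give the same first $j-1$ answers, so $p_1,\dots,p_j$ are constant on it. The only fiber of level one is the whole space, and each fiber of level $j$ is partitioned into parallel fibers of level $j+1$. Repeated use of Fubini's theorem shows that a Borel set is null if it meets every fiber of level $j$ in a relatively null set.

Apply this to the set of $\varphi\in S$ that are not density points of $S$ relative to their fiber of level $j$. This set is Borel, because the relative volume of $S\cap(\varphi+N_j(\varphi))$ within distance $\rho$ of $\varphi$ is Borel in $\varphi$ and continuous in $\rho$. It is null in each fiber by Lebesgue's density theorem. Hence almost every $\varphi\in S$ is a relative density point at every level.

At such a point, every $\gamma\in N_j(\varphi)$ is a limit of quotients $(\varphi_k-\varphi)/\tau_k$ with $\varphi_k\in S\cap(\varphi+N_j(\varphi))$ and $\tau_k\downarrow0$. Along this sequence $p_1,\dots,p_j$ are constant, all points and weights converge, and

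$$
\frac{De(\varphi_k)-De(\varphi)}{\tau_k}\to Q(\gamma,\cdot).
$$

Consider the smooth map that sends $(w_i,p_i)_{i\in J}$ to the functional (4.1). Its differential is the right-hand side of (4.2). This differential is injective, by interpolation and because $w_i\ne0$ for $i\in J$. The difference quotients of the points and weights therefore converge, and (4.2) follows. □

**Theorem 4.1** *At a regular point, $Q(\gamma,\gamma')=0$ whenever $\gamma,\gamma'\in\mathcal V_K$ both vanish at the active points.*

*Proof* By polarization it suffices to treat $\gamma'=\gamma$. Use interpolation to write $\gamma=\gamma_1+\dots+\gamma_K$, where $\gamma_j$ has the same $r$-jet as $\gamma$ at $p_j$ and zero $r$-jet at the other query points. Then $\gamma_j\in N_j(\varphi)$, and each $\gamma_j$ vanishes at all active points.

For $i\le j$, evaluate $Q(\gamma_j,\gamma_i)$ by (4.2). The terms containing values of $\gamma_i$ vanish. The only possible gradient term is at $p_i$, and there $\dot p_i=0$. Thus $Q(\gamma_j,\gamma_i)=0$ for $i\le j$. Symmetry of $Q$ gives the same for $i>j$. □

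### 4.3 A Maximum Principle

**Theorem 4.2** *Suppose that the rule uses $K$ calls, and let $W\subset\mathbb R^d$ be a subspace with $\dim W>K$. For every affine $\ell$, every $y\in\mathbb R^d$ and every $R>0$,*

$$
e(y;\ell)\le\max_{s\in W,\ \|s\|=R}e\big(y;\ \ell+\langle s,\cdot-y\rangle\big).\tag{4.3}
$$

*Proof* If $K=0$, then $e(y;\cdot)$ is constant. Let $K\ge1$, and put $\gamma_s=\langle s,\cdot-y\rangle$. Choose a complement of $\{\gamma_s:s\in W\}$ in $\mathcal V_K$, with a Euclidean norm. For $v$ in this complement, set

$$
H(s,v)=e(\ell+\gamma_s+v)+\eta\|s\|^2-B\|v\|^2,\qquad\|s\|\le R,\quad\|v\|\le\rho.
$$

Suppose that (4.3) fails. For sufficiently small $\eta,\rho>0$, all these arguments of $e$ lie in $\mathcal U$, and $H(s,v)<H(0,0)$ when $\|s\|=R$, for every $B\ge0$. For large $B$, the same inequality holds when $\|v\|=\rho$. So $H$ has an interior maximizer $\hat z$.

The function $H(z)-\frac\eta2\|z-\hat z\|^2$ has a strict maximum at $\hat z$. By Lemmas 4.2(ii) and 4.3, its Hessian is negative semidefinite at some regular point. At that point

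$$
Q(\gamma_s,\gamma_s)\le-\eta\|s\|^2\qquad\text{for all }s\in W.
$$

Since $\dim W>K$, some nonzero $s\in W$ satisfies $\gamma_s(p_1)=\dots=\gamma_s(p_K)=0$. This contradicts Theorem 4.1. □

## 5 Lower Bounds

### 5.1 Exact Smoothing

Exactness prescribes only the minimizers of $E_f$. We first show that it also constrains the minimal value.

**Lemma 5.1** *Suppose that the rule is exact and that $\operatorname{dom}h$ is not a singleton. There is a convex, nondecreasing, nonconstant function $\psi:\mathbb R\to\mathbb R$ such that*

$$
\min_ye(y;\ell)=e(y_\ell;\ell)=\psi(F^*(\ell))\qquad\text{for every affine }\ell.
$$

*Proof* Let $V=M_h^{1/\alpha}$, which is convex and $\alpha$-smooth. Every affine function has the form $\ell_a+\lambda-V(a)$, where $\lambda$ is its optimal value $F^*$. Let $m(a,\lambda)$ be the corresponding minimum of $e$. By exactness, this minimum is attained at $\operatorname{prox}_{h/\alpha}(a)$ for every $\lambda$. Lemma 3.2 shows that $m(a,\cdot)$ is convex and nondecreasing.

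For $v\in\mathbb R^d$, apply Lemma 3.1 to

$$
P(y,\tau)=q(y-a-\tau v)+\lambda-V(a)-\tau\langle\nabla V(a),v\rangle.
$$

By convexity of $V$, the function $P+g$ has a minimizer with $\tau=0$. This point minimizes $E_{P_k}$ for all large $k$. Comparing it with the points $(y,k)$ and using (3.1) gives

$$
m(a,\lambda)\le m(a+v,\lambda+\alpha\|v\|^2/2).
$$

Apply this $N$ times with $v=(a'-a)/N$, and let $N\to\infty$. We obtain $m(a,\lambda)\le m(a',\lambda)$ for all $a,a'$. Hence $m(a,\lambda)=\psi(\lambda)$ does not depend on $a$.

Suppose that $\psi$ is constant. Choose $a_1,a_2$ whose proximal points $y_1,y_2$ are distinct. For $i=1,2$, the finite convex function $(a,c)\mapsto e(y_i;\ell_a+c)$ is constant on the line $\{a_i\}\times\mathbb R$. It is therefore independent of $c$ for every $a$.

Let $\chi$ be infinitely differentiable, compactly supported, and equal to one near the origin. Set

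$$
\varphi=\ell_{a_1}+\chi(\cdot/\rho)\,(\ell_{a_2}-\ell_{a_1}).
$$

Its Hessian is $O(1/\rho)$, so for large $\rho$ we have $\varphi\in\mathcal U$ and $y_\varphi=y_2$. Since $\varphi-\ell_{a_1}$ is bounded, Lemma 3.2(ii) gives $e(y_i;\varphi)=e(y_i;\ell_{a_1})$ for $i=1,2$. But exactness requires both $e(y_1;\ell_{a_1})<e(y_2;\ell_{a_1})$ and $e(y_2;\varphi)<e(y_1;\varphi)$, a contradiction. □

If $e(\cdot;\ell)$ is $\beta$-smooth, the descent lemma now yields

$$
e(y;\ell)\le\psi(F^*(\ell))+\frac\beta2\|y-y_\ell\|^2.\tag{5.1}
$$

**Theorem 5.1** *Let an exact rule use $K$ calls.*

(a) *If $h=\delta_C$ for a nonempty compact convex set $C\subset\mathbb R^{n-1}$, and the rule is $\beta$-smooth for some $\beta<\infty$, then $K\ge\dim C$.*

(b) *Let $h(y)=\sum_{k\ge1}2^{-k}\|y-a_k\|^{3/2}$, where $\{a_k\}$ is a dense subset of the open unit ball. If every $E_f$ has a Lipschitz gradient, with a constant that may depend on $f$, then $K\ge n-1$.*

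*Proof* (a) Suppose that $K<\dim C$. Let $y$ lie in the relative interior of $C$, let $W$ be the subspace parallel to $C$, and let $D$ be the diameter of $C$. Since $\psi(c)\to\infty$ as $c\to\infty$, we can choose $c$ with $\psi(c)>\psi(0)+\beta D^2/2$. For $\ell=\ell_y+c$ we have $e(y;\ell)=\psi(c)$.

There is $\rho>0$ such that $y-\rho s/\|s\|\in C$ for all nonzero $s\in W$. With $\gamma_s=\langle s,\cdot-y\rangle$, it follows that

$$
F^*(\ell+\gamma_s)\le c+\alpha\rho^2/2-\rho\|s\|.
$$

The right-hand side is negative on a large sphere in $W$. On that sphere, (5.1) gives

$$
e(y;\ell+\gamma_s)\le\psi(0)+\beta D^2/2<e(y;\ell),
$$

contradicting Theorem 4.2.

(b) Choose $\lambda_0$ and $\kappa>0$ such that all slopes of $\psi$ on $[\lambda_0,\infty)$ are at least $\kappa$. The affine functions $\ell$ with $\|y_\ell\|<1$ and $F^*(\ell)>\lambda_0$ form a nonempty open set. For each integer $\beta$, the subset on which $e(\cdot;\ell)$ is $\beta$-smooth is relatively closed, by (R2). By Baire's theorem, one of these subsets has nonempty interior.

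The function $h$ is continuously differentiable, and $\nabla\ell=-\nabla(q+h)(y_\ell)$. Hence this interior contains some $\ell$ with $y_\ell=a_k$ for some $k$.

For small $s\ne0$, let $\ell^s=\ell+\langle s,\cdot-a_k\rangle$ and $u=y_{\ell^s}-a_k$. Then $u\ne0$, and $u\to0$ as $s\to0$. The objective $q+\ell^s+h$ has value $F^*(\ell)$ at $a_k$ and zero gradient at $a_k+u$. Linearize its convex summands at $a_k+u$ and evaluate at $a_k$. Keeping only the linearization error of the $k$th summand of $h$ gives

$$
F^*(\ell)-F^*(\ell^s)\ge2^{-k-1}\|u\|^{3/2}.
$$

By (5.1), for all sufficiently small $s\ne0$,

$$
e(a_k;\ell^s)\le e(a_k;\ell)-\kappa2^{-k-1}\|u\|^{3/2}+\frac\beta2\|u\|^2<e(a_k;\ell).
$$

Theorem 4.2 with $W=\mathbb R^{n-1}$ forces $K\ge n-1$. □

Part (a) covers the $\ell_1$-ball and the simplex used in [1], once a free intercept is added. For comparison, a cutting-plane method solves a convex problem on a bounded region to relative accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ calls [10].

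### 5.2 Approximate Smoothing

Call a rule *$\varepsilon$-accurate* if, for every $f\in\mathcal F$,

$$
\inf E_f\ge F^*-\varepsilon\qquad\text{and}\qquad E_f(x^*)\le F^*\quad\text{for all }x^*\in X^*.
$$

This is much weaker than uniform approximation of $F$. The forward–backward envelope satisfies both inequalities with $\varepsilon=0$.

If $g$ is $G$-Lipschitz, then $g-\mu G^2/2\le M_g^\mu\le g$. For $\beta\ge2L$, the rule $f+M_g^{2/\beta}$ is therefore $\beta$-smooth and $G^2/\beta$-accurate, and it uses one call. Up to $n-2$ calls can gain only a constant factor.

**Theorem 5.2** *For all $G,\beta>0$ there is a $G$-Lipschitz function $g$ such that every $\beta$-smooth, $\varepsilon$-accurate rule using at most $n-2$ calls satisfies*

$$
\varepsilon\ge\frac{G^2}{32\beta}.
$$

*Proof* Take $\alpha=\min\{L/4,\beta\}$ and $\Lambda=4\beta-\alpha$. Let $h$ be the Huber function equal to $\Lambda\|y\|^2/2$ for $\|y\|\le G/\Lambda$, and to $G\|y\|-G^2/(2\Lambda)$ otherwise. For $\ell=\langle s,\cdot\rangle$ with $\|s\|=G$,

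$$
y_\ell=-\frac{s}{4\beta},\qquad F^*(\ell)=-\frac{G^2}{8\beta}.
$$

The value $e(y_\ell;\ell)$ is within $\varepsilon$ of the infimum of the $\beta$-smooth function $e(\cdot;\ell)$. The gradient at $y_\ell$ thus has norm at most $\sqrt{2\beta\varepsilon}$. Theorem 4.2 and the descent lemma give

$$
-\varepsilon\le e(0;0)\le-\frac{G^2}{8\beta}+\sqrt{2\beta\varepsilon}\,\frac{G}{4\beta}+\frac{G^2}{32\beta}.
$$

With $z=\sqrt{2\beta\varepsilon}/G$, this reads $(z+1/4)^2\ge1/4$. Hence $z\ge1/4$. □

### 5.3 Scale-Free Rules

For $\lambda>0$, put $f^\lambda(x)=\lambda^2f(x/\lambda)$. This change of units preserves smoothness constants. When $g^\lambda=g$ for all $\lambda$, call a rule *scale-free* if

$$
E_{f^\lambda}(\lambda x)=\lambda^2E_f(x),\qquad E_{f+c}=E_f+c.
$$

The three constructions recalled in Sect. 3 all satisfy these identities.

**Theorem 5.3** *Let $n\ge2$ and $h(y)=\frac\beta2\|y\|^2$. An exact, $\beta$-smooth, scale-free rule has no evaluation algorithm that stops for every $f\in\mathcal F$, even at the single point $x=0$.*

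*Proof* Suppose that such an algorithm exists, and write $e(\varphi)=e(0;\varphi)$.

*Step 1: an Euler identity.* Fix $K$ and $\varphi_0$ as in Sect. 4.2, and let $e$ be differentiable at $\varphi\in\Omega$. Define $Z\varphi(p)=2\varphi(p)-\langle p,\nabla\varphi(p)\rangle$, which belongs to $\mathcal X$.

The function $\varphi^{1+\tau}-\varphi-\tau Z\varphi$ is uniformly $O(\tau^2)$. By Lemma 3.2(ii) and the two scale-free identities, the directional derivative of $e$ at $\varphi$ along $Z\varphi$ equals $2e(\varphi)$.

By Lemma 3.2(iii), the directional derivative is sublinear on $\mathcal V_K+\mathbb RZ\varphi$. By Lemma 4.1, it is zero on the subspace of functions vanishing at the query points. We may thus replace $Z\varphi$ by a member of $\mathcal V_K$ with the same values at those points. Then (4.1) gives

$$
2e(\varphi)=\sum_{i\in J}w_i\,Z\varphi(p_i).\tag{5.2}
$$

*Step 2: at a regular point, only the origin is active.* Otherwise, let $j$ be the first index in $J$ with $p_j\ne0$. Choose $\gamma\in\mathcal V_K$ with $\gamma(p_j)=0$, $\nabla\gamma(p_j)=p_j$, and zero $r$-jet at the other query points.

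Differentiate (5.2) along the sequence supplied by Lemma 4.3. We have $De(\varphi)[\gamma]=0$ and $Z\gamma(p_j)=-\|p_j\|^2$, so (4.2) yields

$$
w_j\|p_j\|^2=Q(\gamma,\zeta)\tag{5.3}
$$

for any $\zeta\in\mathcal V_K$ with the same 1-jets as $Z\varphi$ at the active points.

Take $\zeta=c+\zeta_1+\zeta_2$, where $c=Z\varphi(0)$ and the other two terms are chosen by interpolation:

- $\zeta_1$ has the 1-jet of $Z\varphi-c$ at the active points with index less than $j$, and zero 1-jet at the other active points.
- $\zeta_2$ belongs to $N_j(\varphi)$ and has the 1-jet of $Z\varphi-c$ at the active points with index at least $j$.

Since $De[1]=1$ at every point of differentiability, $Q(\gamma,c)=0$. The only possible active point with index less than $j$ is the origin, so $\zeta_1$ vanishes at all active points. Theorem 4.1 gives $Q(\gamma,\zeta_1)=0$. Finally, (4.2) gives $Q(\zeta_2,\gamma)=0$, because $\dot p_j=0$ in the direction $\zeta_2$.

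The right-hand side of (5.3) is therefore zero, a contradiction. The weights sum to one, so $De(\varphi)[\gamma]=\gamma(0)$ for all $\gamma\in\mathcal V_K$ at every regular point.

*Step 3: removing the bound on the number of calls.* Enumerate the monomials as $\pi_1,\pi_2,\dots$, and set

$$
\varphi_\theta=\sum_k\theta_k\epsilon_k\,\pi_k\exp(-\|\cdot\|^2),
$$

where the $\theta_k$ are independent and uniform on $[-1,1]$. Choose $\epsilon_k>0$ so small that the series converges absolutely in every Schwartz seminorm and $\varphi_\theta\in\mathcal U$ for all $\theta$.

For each $K$, consider the pairs $(\ell,\theta)$, with $\ell$ affine, for which the run on $\ell+\varphi_\theta$ stops within $K$ calls. Fix the coefficients of degree greater than $K(r+1)$ and apply Step 2. By Fubini's theorem, the function

$$
\ell\mapsto e(\ell+\varphi_\theta)-\ell(0)
$$

has zero derivative at almost all these pairs. Every run stops, so taking the union over $K$ covers almost all pairs.

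This function is locally Lipschitz, by Lemma 3.2(iii). It is therefore constant for almost every $\theta$. Such $\theta$ accumulate at zero in the product topology, so (R2) gives

$$
e(\ell)=e(0)+\ell(0)\qquad\text{for every affine }\ell.\tag{5.4}
$$

*Step 4: the contradiction.* In Lemma 5.1 we have $\psi(\lambda)=e(0)+\lambda$. For $\ell=\langle s,\cdot\rangle$ with $s\ne0$, the optimal value is $F^*(\ell)=-\frac{\alpha+\beta}2\|y_\ell\|^2$, and $y_\ell\ne0$. Then (5.1) gives $e(\ell)\le e(0)-\frac\alpha2\|y_\ell\|^2$, contradicting (5.4). □

**Remark 5.1** (Scope) The proofs use functions that are arbitrarily flat in the direction $t$. They do not cover rules restricted to a fixed modulus of strong convexity. Nor do they cover randomized estimators, memory shared between evaluations, auxiliary variables, implicit steps on $f$, or algorithms that return only $\nabla E_f$. We do not know whether $O(n)$ calls suffice in Theorem 5.1.

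## 6 Conclusions

Within the class of continuous, translation-covariant, deterministic constructions, the restriction to quadratic $f$ in [1] cannot be removed by a different envelope of comparable cost. In the worst case, an exact smooth convex surrogate requires at least $n-1$ calls per evaluation, and cheaper surrogates do no better than Moreau smoothing, up to a constant. A scale-free surrogate whose smoothness is independent of $g$ cannot be evaluated in finitely many calls. Cheap envelope methods for general $f$ must therefore give up convexity, smoothness or exactness, or leave this class of constructions.

## Appendix A: Proof of Lemma 3.2

(i) For $\eta>0$, apply Lemma 3.1 to the strongly convex functions

$$
q(y)+\varphi(y)+\tau+\eta\tau^2\qquad\text{and}\qquad q(y-a-\tau v)+c+\tau c'+\eta\tau^2.
$$

Letting $\eta\to0$ and using (R2) gives convexity along every line.

The other two parts need a local form of Lemma 3.1.

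**Claim.** *Let $\varphi_\tau=\varphi+\tau\gamma+\tau^2\omega$, where $\varphi\in\mathcal U$, $\gamma,\omega\in\mathcal X$, and $\omega$ is bounded. Suppose that the Hessian of $P(y,\tau)=q(y)+\varphi_\tau(y)$ at $\tau=0$ is positive definite, uniformly in $y$. Then $\tau\mapsto e(\varphi_\tau)$ is convex near zero.*

To prove the claim, choose $\tau_0>0$ such that, for $|\tau|\le3\tau_0$, the Hessian remains uniformly positive definite and $\varphi_\tau\in\mathcal U$. Write

$$
P(y,\tau)=P_0(y,\tau)+\xi_0(y)+\tau\xi_1(y)+\tau^2\xi_2(y),
$$

where $P_0$ is a quadratic polynomial and the $\xi_i$ are Schwartz functions. Take two infinitely differentiable functions of $\tau$:

- $\sigma$ has compact support, satisfies $|\sigma|\le3\tau_0$, and equals $\tau$ for $|\tau|\le2\tau_0$.
- $b$ is convex, vanishes for $|\tau|\le\tau_0$, and satisfies $b''=1$ for $|\tau|\ge2\tau_0$.

Set $\tilde P=P_0+\xi_0+\sigma\xi_1+\sigma^2\xi_2+Bb$ with $B>0$. Its Hessian is bounded, and it is uniformly positive definite for $|\tau|\le2\tau_0$. Elsewhere the $yy$-block is at least $\frac\alpha2I$, and all entries apart from the added term $B$ are bounded independently of $B$. Hence $\tilde P$ is strongly convex for large $B$. It satisfies the hypotheses of Lemma 3.1 and equals $P$ for $|\tau|\le\tau_0$. This proves the claim.

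(ii) Let $\omega=\varphi'-\varphi+\eta$ with $\eta>0$. For $u\in[0,1]$, the claim applies to $\varphi+u\omega+\tau^2\omega$. The resulting convex function of $\tau$ is even, so

$$
e(\varphi+u\omega)\le e(\varphi+(u+\tau^2)\omega)
$$

for small $|\tau|$. The continuous function $u\mapsto e(\varphi+u\omega)$ is therefore nondecreasing on $[0,1]$. Thus $e(\varphi)\le e(\varphi'+\eta)$, and we let $\eta\to0$.

(iii) Choose a Euclidean seminorm $|\cdot|$ on $\mathcal V$ that vanishes exactly on the constants and satisfies $|\gamma|\ge\sup\|\nabla\gamma\|$. Define

$$
\hat e(v)=e\big(\varphi_0+v+2|v|^2/\alpha\big).
$$

Along a line with nonconstant direction $\gamma$, the Hessian in the claim has $yy$-block at least $\frac\alpha2I$, mixed block $\nabla\gamma$, and $\tau\tau$-entry $4|\gamma|^2/\alpha$. It is uniformly positive definite, so $\hat e$ is convex along this line. Part (i) covers constant directions. Hence $\hat e$ is convex on its open convex domain.

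Finally, $e(\varphi_0+v)=\hat e(v-2|v|^2/\alpha)$. This is the composition of a locally Lipschitz convex function with a quadratic map, so it is locally semiconvex. □
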